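# A Short Discrete-Time Proof of the Excess Risk Bounds for Private Non-convex ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Chen and Xu (2019) proved that differentially private Gradient Langevin Dynamics (DP-GLD) has excess empirical and population risk $\tilde O\big(\frac{d\log(1/\delta)}{\epsilon^2\log n}\big)$ on smooth, Lipschitz, non-convex losses with an $\ell_2$ regularizer. We give a short, self-contained proof of the theorem behind this rate, their Theorem 2, including both of its finite-time bounds. The proof uses no diffusion process, logarithmic Sobolev inequality or transportation inequality. It rests on two computations about a single step of the algorithm: the step contracts a metric built from the Gaussian error function, and it barely moves the Gibbs measure. The initial point needs only a finite second moment. We also show by a one-dimensional example that the faster rate $n^{-\Omega(1)}$ claimed in their Theorem 3 does not hold as stated.

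## 1. Introduction

A standard way to train a model on sensitive data is to add Gaussian noise to every gradient step. The noise provides differential privacy (Dwork et al., 2006). When the loss is non-convex, it also lets the iterates leave poor local minima. Wang, Chen and Xu (2019), henceforth WCX, used both effects to bound the excess risk of a private estimator relative to the *global* minimum.

Their algorithm is a one-line recursion, but its analysis is long. Following Raginsky et al. (2017), one compares the recursion with a stochastic differential equation, proves a logarithmic Sobolev inequality for the Gibbs measure, and converts entropy bounds into Wasserstein bounds and then into risk bounds. Later work shortened parts of this argument, but still imports substantial theorems for the central step. This raises a question.

**Can the risk bounds for DP-GLD be proved from scratch, by elementary calculations on one step of the recursion?**

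We show that they can. The contributions are as follows.

- We prove Theorem 2 of WCX, for the same algorithm and under weaker hypotheses, from three short lemmas. The tools are Gaussian symmetry and convolution, integration by parts, and Jensen's inequality. One contraction estimate controls the initialization, the discretization error and the generalization error.
- We show that DP-GLD can need time exponential in the inverse temperature. The exponential factors in Theorem 2 therefore cannot be made polynomial, which contradicts Theorem 3 of WCX.

The statements are in Section 4. Complete proofs are in the Supplementary Material after the references.

## 2. Related Work

**Proofs through functional inequalities.** The argument of Raginsky et al. (2017) uses Girsanov's theorem, exponential moments of the diffusion, a weighted transportation inequality, a logarithmic Sobolev inequality and the Otto–Villani theorem. The shortest route we know in the literature starts instead from the relative entropy bound of Vempala & Wibisono (2019) and converts it directly into a risk bound (Naldi et al., 2026; see also arXiv:2612.48437, Theorem 7). To reach the theorem of WCX, that route still needs a Fokker–Planck computation, a logarithmic Sobolev constant of size $e^{O(\beta)}$, a bound on the initial entropy and a separate generalization argument. Ganesh et al. (2023) also use a logarithmic Sobolev inequality, to analyze a different private algorithm.

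**Proofs through couplings.** Reflection coupling (Lindvall & Rogers, 1986) contracts suitable concave distances (Eberle, 2016). The work closest to our Lemma 1 is that of Eberle & Majka (2019), who prove such contractions for Euler schemes. They construct a maximal reflection coupling, bound its local fluctuations from below, and fit a concave function to those bounds. In our scaling, their Theorem 2.12 needs step size $O(1/\beta)$. Majka et al. (2020) obtain sampling bounds from contractions of this kind and a comparison with the diffusion.

We keep the idea of reflection with a concave distance. Our simplification is to take the distance to be a linear function plus an error function. The noise acts on this function by an exact formula, so no fluctuation estimate is needed. Gaussian-shaped weights already occur in Eberle's distances, and Durmus & Moulines (2019) propagate the Gaussian distribution function through a reflection coupling to bound total variation. Tracking a modulus of continuity in place of a coupling is familiar from parabolic equations (Andrews & Clutterbuck, 2013).

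**Other ingredients.** Summing one-step errors along a contraction is standard (Rudolf & Schweizer, 2018; Durmus & Eberle, 2024). We bound the one-step error by Gaussian interpolation in the style of Stein's method, which removes the diffusion from the argument. For bias bounds in the strongly log-concave case, see Pedrotti & Whalley (2026). Lemma 3 is a variant of the Laplace estimate of Raginsky et al. (2017). The step from stability to generalization is due to Bousquet & Elisseeff (2002). Farghly & Rebeschini (2021) and Zhu et al. (2023) derive stability from Wasserstein contraction.

## 3. Preliminaries

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)+\delta$ whenever $E$ is an event and the datasets $D,D'$ differ in one record.

**Problem Setting.** Fix $\lambda>0$. For a dataset $D=(z_1,\dots,z_n)$, a data distribution $\mathcal P$ and $w\in\mathbb R^d$, put

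$$\hat L^r(w,D)=\frac1n\sum_{i=1}^n\ell(w,z_i)+\frac\lambda2\|w\|^2,\qquad L^r_{\mathcal P}(w)=\mathbb E_{z\sim\mathcal P}\,\ell(w,z)+\frac\lambda2\|w\|^2 .$$

The excess risks of a random output $w$ are

$$\mathrm{Err}^r_D(w)=\mathbb E\hat L^r(w,D)-\min\hat L^r(\cdot,D),\qquad \mathrm{Err}^r_{\mathcal P}(w)=\mathbb EL^r_{\mathcal P}(w)-\min L^r_{\mathcal P}.$$

In the first, $D$ is fixed. In the second, the expectation is also over $D\sim\mathcal P^n$.

## 4. Excess Risk of DP-GLD

**Assumption 1.** Every $\ell(\cdot,z)$ is twice differentiable and $L$-Lipschitz on $\mathbb R^d$, and has an $M$-Lipschitz gradient.

WCX also assume a bound on $\ell(0,z)$. We do not need it, since subtracting $\ell(0,z)$ from the loss changes neither the algorithm nor the excess risks.

> **Algorithm 1: DP-GLD (WCX)**
>
> **Input:** $T,\beta,\epsilon,\delta$, and an initial point $w_0$ independent of the data and the noise.
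>
> 1. Set $\eta=t/T$, where $t=\dfrac{c\,n^2\epsilon^2}{L^2\beta\log(1/\delta)}$.
> 2. For $k=0,\dots,T-1$, draw a fresh $\xi_k\sim\mathcal N(0,I_d)$ and set
> $$w_{k+1}=w_k-\eta\nabla\hat L^r(w_k,D)+\sqrt{2\eta/\beta}\;\xi_k .$$
> 3. Return $w_T$.

The update is equation (1) of WCX, whose pseudocode omits the superscript $r$. The absolute constant $c$ comes from their privacy guarantee (their Theorem 1). That is a separate statement, which we neither use nor reprove. Our results hold for every fixed $c>0$.

Write

$$K=M+\lambda,\qquad \Lambda=\exp(8\beta KL^2/\lambda^2).$$

Constants hidden in $O(\cdot)$ depend only on $L,M,\lambda,c$ and the number $k_0$ below. In particular, $\Lambda=e^{O(\beta)}$.

The idea of the proof is as follows. In a suitable metric on distributions, one step contracts by the factor $1-\eta\lambda/(4\Lambda)$. One step also moves the Gibbs measure by only $O(\Lambda\eta^{3/2})$, and replacing a record changes the step by only $O(\Lambda\eta/n)$. Summing two geometric series gives the next result.

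**Theorem 1.** Suppose that Assumption 1 holds, $\beta\ge\max\{4/\lambda,d\}$, $\eta\le 1/(4K)$ and $\mathbb E\|w_0\|^2\le k_0$. Then $\mathrm{Err}^r_D(w_T)\le\mathcal E$ for every $D$, and $\mathrm{Err}^r_{\mathcal P}(w_T)\le\mathcal E+\frac{16L^2\Lambda^2}{\lambda n}$, where

$$\mathcal E=O\Big(\Lambda e^{-\lambda t/(4\Lambda)}+\Lambda^2\sqrt\eta+\frac{d\log(1+\beta)}{\beta}\Big).\tag{1}$$

The theorem of WCX follows in a few lines. We use the usual convention that logarithms inside $O(\cdot)$ are bounded away from zero. Thus we write $\log(1+\beta)$ for their $\log\beta$ and take $\delta\le1/2$. Any constant below $1$ would serve in place of $1/2$, and Theorem 1 itself holds for all $\delta\in(0,1)$.

**Theorem 2** (WCX, Theorem 2). Suppose that Assumption 1 holds,

$$\beta\ge\max\{4/\lambda,d\},\qquad T\ge \frac{4c\,(M+\lambda)^2n^2\epsilon^2}{\lambda\beta L^2\log(1/\delta)},\qquad k_0=\log\mathbb Ee^{\|w_0\|^2}<\infty .$$

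Define

$$B=\frac{(n\epsilon)^{5/2}}{\beta^{3/4}T^{1/4}\log(1/\delta)}+e^{O(\beta)}\exp\Big[-\frac{n^2\epsilon^2}{\beta\log(1/\delta)\,e^{O(\beta)}}\Big]+\frac{d\log(1+\beta)}\beta .$$

Then $\mathrm{Err}^r_D(w_T)=O(B)$ and $\mathrm{Err}^r_{\mathcal P}(w_T)=O\big(B+e^{O(\beta)}/n\big)$. Moreover,

$$\limsup_{T\to\infty}\mathrm{Err}^r_{\mathcal P}(w_T)=O\Big(\frac{e^{O(\beta)}\log(1/\delta)}{n^2\epsilon^2}+\frac{e^{O(\beta)}}n+\frac{d\log(1+\beta)}\beta\Big).\tag{2}$$

**Remark 1.** Suppose that $\log n$ exceeds a large constant times $d$. Choose $\beta=\Theta(\log n)$ so that $\Lambda=n^{1/8}$, and take $T\ge nt$, so that $\eta\le1/n$. Theorem 1 and the inequality $e^{-x}\le 1/x$ bound both risks by

$$O\Big(\frac{\log(1/\delta)}{n\epsilon^2}+\frac{d\log\log n}{\log n}\Big).$$

This is the headline rate in Remark 1 of WCX.

**Remark 2.** WCX also require $w_0$ to have a bounded, strictly positive density. Here a deterministic start is allowed. Our proof uses the Lipschitz condition in Assumption 1, so it does not cover all the dissipative objectives of Raginsky et al. (2017).

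Our last result shows that the exponential dependence on $\beta$ is necessary.

**Theorem 3.** Let $d=\lambda=1$ and fix any $w_0\in\mathbb R$. There is a loss satisfying Assumption 1 such that, for all $D$, $\beta>0$, $\eta\le1$ and $j\le T$,

$$\mathrm{Err}^r_D(w_j)\ge1-(1+t)e^{-\beta/4}.$$

**Remark 3.** Theorem 3 of WCX concerns a fixed start and a uniformly random iterate. As $T\to\infty$, it asserts the bound

$$O\Big(C(d,\beta)\frac{\beta^2\log(1/\delta)}{n^2\epsilon^2}+\frac{d\log\beta}\beta\Big)$$

with $C$ polynomial in $\beta$, and it deduces a rate $n^{-\tau}$ by taking $\beta$ polynomial in $n$. Fix $\epsilon,\delta$ and take $\beta=n^a$ with $a>0$ small. The asserted bound tends to $0$, while our lower bound tends to $1$ uniformly in $T$. That claim is therefore false as stated. Their Theorem 2 is unaffected.

## References

Andrews, B. and Clutterbuck, J. Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. *Analysis & PDE*, 6, 2013.

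Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2, 2002.

Durmus, A. and Eberle, A. Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension. *Ann. Appl. Probab.*, 34, 2024.

Durmus, A. and Moulines, É. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli*, 25, 2019.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

Eberle, A. Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields*, 166, 2016.

Eberle, A. and Majka, M. B. Quantitative contraction rates for Markov chains on general state spaces. *Electron. J. Probab.*, 24, 2019. arXiv:1808.07033.

Farghly, T. and Rebeschini, P. Time-independent generalization bounds for SGLD in non-convex settings. In *NeurIPS*, 2021.

Ganesh, A., Liu, D., Oh, S., and Thakurta, A. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. arXiv:2302.09699, 2023.

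*KL convergence of SGLD algorithm under a fourth-moment stochastic-gradient noise assumption.* Preprint, arXiv:2612.48437.

Lindvall, T. and Rogers, L. C. G. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 14, 1986.

Majka, M. B., Mijatović, A., and Szpruch, Ł. Non-asymptotic bounds for sampling algorithms without log-concavity. *Ann. Appl. Probab.*, 30, 2020.

Naldi, E., Rando, M., Rosasco, L., and Villa, S. Langevin for nonconvex optimization: Exact, inexact and zeroth-order. arXiv:2607.22353, 2026.

Pedrotti, F. and Whalley, P. A. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.

Raginsky, M., Rakhlin, A., and Telgarsky, M. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. In *COLT*, 2017.

Rudolf, D. and Schweizer, N. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24, 2018.

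Vempala, S. S. and Wibisono, A. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In *NeurIPS*, 2019.

Wang, D., Chen, C., and Xu, J. Differentially private empirical risk minimization with non-convex loss functions. In *ICML*, PMLR 97, 2019.

Zhu, L., Gürbüzbalaban, M., Raj, A., and Şimşekli, U. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. arXiv:2305.12056, 2023.

# Supplementary Material

## A. Three Lemmas

Assume the hypotheses of Theorem 1 and fix $D$. Write $F=\hat L^r(\cdot,D)=f+\frac\lambda2\|\cdot\|^2$, so that $\|\nabla f\|\le L$ and $\|\nabla^2F\|\le K$. Put

$$R=L/\lambda,\qquad \sigma=\sqrt{2\eta/\beta},\qquad \rho=\lambda/(4\Lambda).$$

With $\xi\sim\mathcal N(0,I_d)$, one step of the algorithm is the Markov kernel

$$Pg(x)=\mathbb E\,g(S(x)+\sigma\xi),\qquad S(x)=(1-\eta\lambda)x-\eta\nabla f(x).$$

Let $\pi\propto e^{-\beta F}$ be the Gibbs measure. It has Gaussian tails because $f$ is Lipschitz.

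**The metric.** For $r\in\mathbb R$ define

$$\psi(r)=\int_0^re^{-\beta Ku^2/2}\,du,\qquad \omega(r)=r+\Lambda\psi(r).$$

Both functions are odd, increasing, and concave on $[0,\infty)$. For $r\ge0$ we have $r\le\omega(r)\le2\Lambda r$. The value of $\Lambda$ was chosen so that $\Lambda\psi'(r)\ge1$ on $[0,4R]$.

Let $\mathcal G$ be the set of functions $g$ with $|g(x)-g(y)|\le\omega(\|x-y\|)$ for all $x,y$. It contains every $1$-Lipschitz function, and each of its members is $2\Lambda$-Lipschitz. For distributions with finite mean, write $\mu(g)=\int g\,d\mu$ and set

$$\mathcal W(\mu,\nu)=\sup_{g\in\mathcal G}|\mu(g)-\nu(g)|.$$

The triangle inequality for $\mathcal W$ is immediate.

**Lemma 1** (One step contracts). $\mathcal W(\mu P,\nu P)\le(1-\rho\eta)\,\mathcal W(\mu,\nu)$.

*Proof.* Let $g\in\mathcal G$ and $r=\|x-y\|$. It suffices to show that $Pg(x)-Pg(y)\le(1-\rho\eta)\omega(r)$. Put $h=\eta K\le\frac14$ and $r'=\|S(x)-S(y)\|$. By Assumption 1,

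$$r'\le(1-\eta\lambda)r+\eta\min\{Mr,2L\}\le(1+h)r.\tag{3}$$

Translate and rotate the coordinates so that $S(x)=(r'/2,0)$ and $S(y)=(-r'/2,0)$ in $\mathbb R\times\mathbb R^{d-1}$. Write $\xi=(Z,\xi')$. The function

$$q(u)=\omega(2u)-\mathbb E\big[g(u,\sigma\xi')-g(-u,\sigma\xi')\big]$$

is odd, and it is nonnegative for $u\ge0$. The density of $V=r'/2+\sigma Z$ is at least as large at $u\ge 0$ as at $-u$, so $\mathbb Eq(V)\ge0$. The vectors $(V,\sigma\xi')$ and $(-V,\sigma\xi')$ are distributed as one step from $x$ and from $y$, respectively. Hence

$$Pg(x)-Pg(y)\le\mathbb E\,\omega(r'+2\sigma Z)=r'+\Lambda\,\psi\Big(\frac{r'}{\sqrt{1+8h}}\Big).\tag{4}$$

For the equality, let $Y\sim\mathcal N(0,\frac1{\beta K})$ be independent of $Z$. Then $\psi(u)$ is a constant multiple of $\Pr(Y\le u)-\frac12$, and $Y-2\sigma Z$ has the same law as $\sqrt{1+8h}\,Y$.

Since $(1+8h)(1-h)^2-(1+h)^2=4h(1-4h+2h^2)\ge0$, the argument of $\psi$ in (4) is at most $(1-h)r$. By concavity, $\psi((1-h)r)\le\psi(r)-hr\psi'(r)$. Therefore

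$$Pg(x)-Pg(y)\le\omega(r)+\big[\,r'-r-hr\,\Lambda\psi'(r)\big].$$

If $r\le4R$, then $\Lambda\psi'(r)\ge1$ and $h\ge\eta M$, so (3) bounds the bracket by $-\eta\lambda r$. If $r>4R$, then $2L<\lambda r/2$, so (3) bounds it by $-\eta\lambda r/2$. In both cases it is at most $-\rho\eta\,\omega(r)$, because $\omega(r)\le2\Lambda r$. ∎

Next, let $X\sim\pi$ be independent of $\xi$. For every Lipschitz vector field $v$, integration by parts gives

$$\mathbb E\,\mathrm{div}\,v(\xi)=\mathbb E\langle v(\xi),\xi\rangle,\qquad \mathbb E\,\mathrm{div}\,v(X)=\beta\,\mathbb E\langle v(X),\nabla F(X)\rangle.\tag{5}$$

The boundary terms vanish because both densities have Gaussian tails.

**Lemma 2** (One step barely moves $\pi$). $\mathcal W(\pi P,\pi)\le K\Lambda\eta^{3/2}$.

*Proof.* Let $g$ be $2\Lambda$-Lipschitz. Convolution with a narrow Gaussian preserves this property and approximates $g$ uniformly, so we may assume that $g$ is smooth with bounded Hessian. For $s\in[0,1]$ put

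$$X_s=X-s^2\eta\nabla F(X)+s\sigma\xi,\qquad J=I-s^2\eta\nabla^2F(X).$$

Then $X_0\sim\pi$ and $X_1\sim\pi P$. The Jacobian of $X_s$ is $s\sigma I$ with respect to $\xi$, and $J$ with respect to $X$. Apply (5) to $J\nabla g(X_s)$ as a function of $\xi$, and then to $\nabla g(X_s)$ as a function of $X$:

$$\mathbb E\langle J\nabla g(X_s),\xi\rangle=s\sigma\,\mathbb E\,\mathrm{tr}\big(J\nabla^2g(X_s)\big)=s\sigma\beta\,\mathbb E\langle\nabla g(X_s),\nabla F(X)\rangle .$$

Since $\sigma^2\beta=2\eta$, it follows that

$$\frac d{ds}\mathbb Eg(X_s)=\mathbb E\langle\nabla g(X_s),\,\sigma\xi-2s\eta\nabla F(X)\rangle=\sigma\,\mathbb E\langle(I-J)\nabla g(X_s),\xi\rangle .$$

The right side has absolute value at most $\sigma\cdot s^2\eta K\cdot2\Lambda\sqrt d$. Integrating over $s$ gives $\frac{2\sqrt2}3K\Lambda\eta^{3/2}\sqrt{d/\beta}$, and $d\le\beta$. ∎

**Lemma 3** (The risk of $\pi$). $\pi(F)-\min F\le\big(d\log(\beta K)+16R^2\big)/\beta$.

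*Proof.* Let $w^*$ minimize $F$, and put $U=F-F(w^*)\ge0$. From $\nabla F(w^*)=0$ we get $\lambda\|w^*\|\le L$. Hence

$$\tfrac K2\|u\|^2\ \ge\ U(w^*+u)\ \ge\ \tfrac\lambda2\|u\|^2-2L\|u\|\ \ge\ \tfrac\lambda4\|u\|^2-4\lambda R^2 .$$

Take $b=2/\lambda\le\beta/2$. By Jensen's inequality,

$$e^{\beta\pi(U)/2}\le\pi\big(e^{(\beta-b)U}\big)=\frac{\int e^{-bU}}{\int e^{-\beta U}}\le\frac{e^{8R^2}\int e^{-\|u\|^2/2}\,du}{\int e^{-\beta K\|u\|^2/2}\,du}=e^{8R^2}(\beta K)^{d/2}.$$

Taking logarithms proves the claim. ∎

## B. Proof of Theorem 1

**Distance to $\pi$.** Let $\mu_k$ be the law of $w_k$. By Lemmas 1 and 2,

$$\mathcal W(\mu_{k+1},\pi)\le\mathcal W(\mu_kP,\pi P)+\mathcal W(\pi P,\pi)\le(1-\rho\eta)\mathcal W(\mu_k,\pi)+K\Lambda\eta^{3/2}.$$

Taking $v(x)=x$ in (5) gives $\lambda\mathbb E\|X\|^2\le L\,\mathbb E\|X\|+d/\beta$, so $\mathbb E\|X\|\le R+\lambda^{-1/2}$. Thus $\mathcal W(\mu_0,\pi)\le2\Lambda(\mathbb E\|w_0\|+\mathbb E\|X\|)=O(\Lambda)$. Summing the geometric series,

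$$\mathcal W(\mu_T,\pi)\le e^{-\rho t}\,\mathcal W(\mu_0,\pi)+K\Lambda\sqrt\eta/\rho=O\big(\Lambda e^{-\rho t}+\Lambda^2\sqrt\eta\big).\tag{6}$$

**Empirical risk.** Let $Q(w)=\frac\lambda2(\|w\|-R)_+^2$. The gradient of $F-Q$ has norm at most $L+\lambda\min\{\|w\|,R\}\le2L$. Since $Q\ge0$,

$$\mu_T(F)-\min F\le2L\,\mathcal W(\mu_T,\pi)+\big(\pi(F)-\min F\big)+\mu_T(Q).\tag{7}$$

To bound the last term, put $a=1-\eta\lambda$ and unroll the recursion:

$$w_T=\Big(a^Tw_0+\sigma\sum_{j<T}a^j\xi_{T-1-j}\Big)-\eta\sum_{j<T}a^j\nabla f(w_{T-1-j}).$$

The subtracted term has norm at most $\eta L/(1-a)=R$. So $(\|w_T\|-R)_+$ is at most the norm of the vector in parentheses, and

$$\mu_T(Q)\le\frac\lambda2\Big(a^{2T}k_0+\frac{\sigma^2d}{1-a^2}\Big)\le\frac{\lambda k_0}2e^{-2\lambda t}+\frac d\beta .$$

Insert this, (6) and Lemma 3 into (7). Since $2\lambda\ge\rho$, we obtain $\mathrm{Err}^r_D(w_T)\le\mathcal E$, with $\mathcal E$ as in (1) and independent of $D$.

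**Population risk.** Let primes refer to a dataset that differs from $D$ in one record. Then $\|S(x)-S'(x)\|\le2L\eta/n$ for all $x$, so $\mathcal W(\nu P,\nu P')\le4\Lambda L\eta/n$ for all $\nu$. By Lemma 1,

$$\mathcal W(\mu_{k+1},\mu'_{k+1})\le(1-\rho\eta)\mathcal W(\mu_k,\mu_k')+4\Lambda L\eta/n .$$

Since $\mu_0=\mu_0'$, this gives $\mathcal W(\mu_T,\mu'_T)\le16L\Lambda^2/(\lambda n)$.

Now let $D\sim\mathcal P^n$, and let $w_T^{(i)}$ be the output when $z_i$ is replaced by an independent copy. The pair $(w_T^{(i)},z_i)$ has the same law as $(w_T,z)$ with a fresh $z\sim\mathcal P$. Conditioning on the data and using that $\ell(\cdot,z_i)$ is $L$-Lipschitz, we get

$$\mathbb E\big[L^r_{\mathcal P}(w_T)-\hat L^r(w_T,D)\big]=\frac1n\sum_{i=1}^n\mathbb E\big[\ell(w_T^{(i)},z_i)-\ell(w_T,z_i)\big]\le\frac{16L^2\Lambda^2}{\lambda n}.$$

Finally, $\mathbb E\hat L^r(w_T,D)\le\mathbb E\min\hat L^r(\cdot,D)+\mathcal E\le\min L^r_{\mathcal P}+\mathcal E$. Adding the two bounds completes the proof. ∎

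## C. Proof of Theorem 2

The condition on $T$ says that $\eta\le\lambda/(4K^2)$, so $\eta\le1/(4K)$. Jensen's inequality gives $\mathbb E\|w_0\|^2\le k_0$. Hence Theorem 1 applies.

Use $1\le x+e^{-x}$ at $x=t/\Lambda^2$, together with $\eta=O(1)$:

$$\Lambda^2\sqrt\eta\le\sqrt\eta\,\big(t+\Lambda^2e^{-t/\Lambda^2}\big)=O\big(t\eta^{1/4}+\Lambda^2e^{-t/\Lambda^2}\big).$$

By the definition of $t$,

$$t\eta^{1/4}=\frac{t^{5/4}}{T^{1/4}}=O\Big(\frac{(n\epsilon)^{5/2}}{\beta^{5/4}\,T^{1/4}\log^{5/4}(1/\delta)}\Big).$$

Since $\beta\ge1$ and $\delta\le\frac12$, this is at most a constant times the first term of $B$. Since $\Lambda=e^{O(\beta)}$, both $\Lambda e^{-\lambda t/(4\Lambda)}$ and $\Lambda^2e^{-t/\Lambda^2}$ are bounded by the second term of $B$. So $\mathcal E=O(B)$, which gives both finite-time bounds. For (2), let $T\to\infty$ and apply $e^{-x}\le1/x$ to the second term of $B$. ∎

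## D. Proof of Theorem 3

By symmetry, assume $w_0\le0$. Let $\ell(w,z)=f(w)$, where $f$ is $C^\infty$, non-increasing, equal to $3$ on $(-\infty,1]$ and equal to $0$ on $[2,\infty)$. Assumption 1 holds. The objective $F(w)=f(w)+w^2/2$ satisfies $F(2)=2$ and $F\ge3$ on $(-\infty,1]$. Hence $\mathrm{Err}^r_D(w_j)\ge\Pr(N>T)$, where $N$ is the first index $k$ with $w_k>1$.

Put $\phi(w)=e^{\beta w/2}$. For $w\le1$ we have $f'(w)=0$, so by convexity of the exponential,

$$P\phi(w)=\exp\Big((1-\eta)\frac{\beta w}2+\eta\frac\beta4\Big)\le\phi(w)+\eta e^{\beta/4}.$$

Summing these increments up to time $\min\{N,T\}$ gives

$$e^{\beta/2}\Pr(N\le T)\le\mathbb E\,\phi\big(w_{\min\{N,T\}}\big)\le1+te^{\beta/4}.$$

Therefore $\Pr(N\le T)\le(1+t)e^{-\beta/4}$. ∎
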